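# LADLE: Uniformly Accurate Reward Models and Exactly Optimal Preference Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference labels are the scarce input of Reinforcement Learning from Human Feedback (RLHF), and a comparison between responses of very different quality carries almost no information. We determine how many adaptively chosen comparisons are needed to learn a reward model that is accurate on *every* pair of responses to a typical prompt. Suppose the reward class $\mathcal F$ spans at most $d$ dimensions at each prompt. Let $W$, the *void*, be the total length of the reward levels that no response comes close to. Our sampler, Linked Anchor Design for Label Efficiency (LADLE), has worst-pair squared Hellinger error $O((d+W)\log|\mathcal F|/n)$ after $n$ labels. This is minimax optimal up to logarithms when $d\gtrsim\log W$, and the reward range does not appear in it. For log-linear policies, we use this result to attain the smallest expected value gap available to any adaptive sampler, including its leading constant, after an explicit burn-in. The optimal constant can be exponentially smaller than that of on-policy sampling or PILAF.

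## 1 Introduction

RLHF aligns a language model by fitting a reward to pairwise human judgments, either explicitly (Ouyang et al., 2022) or through the policy itself (Rafailov et al., 2023). Annotation is expensive, so it matters which pairs are shown to annotators. Feng et al. (2025) asked which distribution of pairs gives the best policy under the true KL-regularized objective. They proposed the PILAF sampler and bounded its value gap asymptotically. Their analysis does not determine what the best sampler can achieve.

Two obstacles stand in the way. First, a comparison with reward difference $\Delta$ carries information of order $e^{-|\Delta|}$. The best pairs therefore depend on the unknown reward, and a pilot study that ignores the reward can be exponentially wasteful. Second, policy optimization seeks out the responses on which the reward model errs (Gao et al., 2023). Average accuracy under the sampling distribution is therefore not enough.

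We address both obstacles by learning all preference probabilities at once, including those very close to zero or one. This turns out to be cheap. A large reward range costs nothing in itself, and one pays only for the empty stretches within it.

The contributions are as follows.

- *(A design for any forecast)* Given any table of predicted preferences, even an intransitive one, we construct a distribution over pairs such that the worst error over all pairs is at most $O(d+W)$ times the average error (Theorem 4.1).
- *(Minimax uniform reward modeling)* This gives the rate $(d+W)\log|\mathcal F|/n$ without knowledge of $W$, and a lower bound matches it up to logarithms (Theorems 4.2 and 4.3). The sampler does not depend on the downstream objective.
- *(Exactly optimal sampling)* For log-linear policies, a two-stage procedure attains the optimal value gap within a factor $1+\gamma$, for any small $\gamma$ and an explicit sample size (Theorem 5.1). PILAF can miss the optimum by a factor exponential in the dimension (Proposition 6.1).

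### 1.1 Related Work

**Optimal Preference Design.** Han et al. (2026) show that a trace criterion governs the value gap of fixed designs, up to problem-dependent constants. Their plug-in design is near-optimal when the truth is close to a known parameter. Kim et al. (2026) use a G-optimal design to remove coverage assumptions. Following a pilot study with a plug-in trace-optimal design is classical (Chernoff, 1953; Chaudhuri et al., 2015), and our second stage is of this kind. The new ingredient is the pilot.

**Saturation.** The instance-dependent methods of Jun et al. (2021) and Zhao and Jun (2026) begin with a warm-up that is exponential in the largest logit; Mason et al. (2022) give an adaptive warm-up. These works let the learner choose freely among unrelated comparisons, whereas our prompts arrive at random. For finding high-reward responses, Chen et al. (2025) obtain polynomial dependence on the reward range, answering a question of Xie et al. (2024); see also Zhang et al. (2026). That goal does not require accuracy on all pairs.

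Appendix A credits the sources of our techniques.

## 2 Problem Setup and Motivation

### 2.1 Preference Data and the Oracle Objective

**Preference Data.** Prompts are drawn from a known distribution $\rho$ with finite support. Prompt $x$ has a finite response set $\mathcal Y_x$ of size at most $K$. This may be the whole response space or a pool of generated candidates. For a reward function $f$ and a pair $z=(a,b)$, write $f_{x,z}=f(x,a)-f(x,b)$.

In round $t$ the learner sees an independent prompt $x_t\sim\rho$, chooses a pair $z_t$, and receives a Bradley–Terry label
$$o_t\sim\mathrm{Bernoulli}\big(\sigma(r^\star_{x_t,z_t})\big),\qquad \sigma(s)=1/(1+e^{-s}).$$
A *design* $\mu$ assigns a distribution over pairs to each prompt.

**Reward Class.** The oracle reward $r^\star$ lies in a known compact class $\mathcal F$. Let $\mathcal U_x$ be the linear span of the tables $(f_{x,z})_z$ for $f\in\mathcal F$, and let $d\ge1$ bound every $\dim\mathcal U_x$. For linear rewards, $d$ is at most the feature dimension. For an arbitrary class, such as a neural network, one may take $d=K$.

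**Value Gap.** Given $\beta>0$ and a reference policy $\pi_{\rm ref}$ of full support, set
$$J_f(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}f(x,y)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad \mathrm{Gap}_f(\pi)=\max_{\pi'}J_f(\pi')-J_f(\pi).$$
The maximizer is $\pi_f\propto\pi_{\rm ref}\,e^{f/\beta}$. Throughout, $c$ and $C$ denote positive universal constants.

### 2.2 Motivation: Accuracy on Every Pair

For logits $s,t$, the squared Hellinger distance between the two label distributions is
$$H^2(s,t)=\big(\sqrt{\sigma(s)}-\sqrt{\sigma(t)}\big)^2+\big(\sqrt{\sigma(-s)}-\sqrt{\sigma(-t)}\big)^2 .$$
For two reward functions, or any two tables of logits, define the *uniform error*
$$D(f,g)=\mathbb E_{x\sim\rho}\Big[\max_{z\in\mathcal Y_x^2}H^2(f_{x,z},g_{x,z})\Big].$$
Its square root satisfies the triangle inequality. Because of the maximum, no sampler or policy can expose a larger average error than $D$. For example, the win rate of any policy against any other is predicted to within $\sqrt D$.

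The *void* $W_x(f)$ is the Lebesgue measure of
$$\big\{u\in[\min_yf(x,y),\ \max_yf(x,y)]\ :\ |u-f(x,y)|>1\text{ for all }y\in\mathcal Y_x\big\},$$
and $W(f)=\max_xW_x(f)$. The void is at most the reward range. It is zero whenever consecutive reward values differ by at most $2$, however large the range is.

## 3 LADLE: The Sampling Scheme

Fix a prompt and drop it from the notation. A *forecast* is a real table with $m_{ab}=-m_{ba}$. It need not come from a reward function. We compare logits with the metric
$$\omega(s,t)=\Big|\int_s^te^{-|u|/2}\,du\Big|,$$
which is equivalent to $H$. Call two numbers *tame* unless one exceeds $1$ and the other is below $-1$. Call a triple $(a,b,c)$ of responses, not necessarily distinct, tame if $m_{ab}$ and $m_{bc}$ are tame.

**Anchors and links.** Choose a maximal set of *anchors* such that $|m_{ab}|>1$ for any two distinct anchors. Every tournament has a Hamiltonian path, so the anchors can be listed as $c_1,\dots,c_p$ with $m_{c_{i+1}c_i}>1$. The pairs $(c_{i+1},c_i)$ are *links*. A link is *wide* if its forecast exceeds $11$.

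By maximality, each non-anchor $a$ has an anchor $c(a)$ with $|m_{a\,c(a)}|\le1$. These pairs $(a,c(a))$, together with the links that are not wide, are the *near pairs*. For an anchor, put $c(a)=a$.

**Lemma 3.1.** *If there are near pairs, some nonempty set $S$ of at most $2(d+1)$ of them satisfies*
$$\max_{z\text{ near}}(f_z-m_z)^2\le\sum_{z\in S}(f_z-m_z)^2\qquad\text{for all }f\in\mathcal U.\tag{1}$$
*If there are wide links, some distribution $\lambda$ on them satisfies*
$$|f_z|\le d\,\lambda(z)\sum_{z'\text{ wide}}|f_{z'}|\qquad\text{for all wide }z\text{ and all }f\in\mathcal U.\tag{2}$$

**The design.** The LADLE design is the equal mixture of four distributions:

1. the uniform distribution on the three pairs of a tame triple maximizing $\omega(m_{ac},\,m_{ab}+m_{bc})$;
2. the uniform distribution on $S$;
3. the uniform distribution on the wide links;
4. the distribution $\lambda$.

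A component whose set of pairs is empty is replaced by the first.

**The learner.** Fix a prior $q$ on $\mathcal F$. In round $t$, let $m^t_{x,z}$ be the logit of the posterior mean of $\sigma(f_{x,z})$. Draw $z_t$ from the LADLE design for $m^t$ at the prompt $x_t$. After $n$ rounds, output
$$\hat r\in\arg\min_{f\in\mathcal F}\sum_{t=1}^nD(m^t,f).$$
The scheme uses none of $W$, $\beta$ and $\pi_{\rm ref}$.

## 4 Theoretical Analysis

We first give a deterministic property of the design and then its statistical consequences. Proofs are in Appendix B.

### 4.1 Design Considerations

**Theorem 4.1 (Average error controls worst error).** *Fix a prompt $x$ and any forecast $m$, and let $\mu$ be its LADLE design. Every reward $f$ whose table lies in $\mathcal U_x$ satisfies*
$$\max_zH^2(m_z,f_z)\le C\big(d+\min\{W_x(f),K\}\big)\;\mathbb E_{z\sim\mu}H^2(m_z,f_z).$$

Linear algebra controls the near pairs, where the sigmoid is not saturated. It gives no such control of the wide links, which must be checked one at a time.

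The key step is to bound their number. If $f$ agrees with most wide links, it leaves long empty stretches, unless a few links run steeply backward and fold other responses into those stretches. By (2), such links have large mass under $\lambda$ and are detected. So either the forecast is refuted quickly, or it has at most $W_x(f)$ wide links.

### 4.2 Statistical Considerations

Define the complexity
$$\Lambda_n=1-\log q\big\{f:\max_{x,z}|f_{x,z}-r^\star_{x,z}|\le1/n\big\}.$$
For a finite class with the uniform prior, $\Lambda_n\le1+\log|\mathcal F|$.

**Theorem 4.2 (Uniform reward modeling).** *For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$D(\hat r,r^\star)\le C\,\big(d+\min\{W(r^\star),K\}\big)\,\frac{\Lambda_n+\log(1/\delta)}{n}.$$

Only the void of the true reward enters. No coverage, margin or eigenvalue condition is needed. When $W(r^\star)=0$, the rate for a finite class is the same as for rewards confined to $[0,1]$. Both terms in $d+W$ are necessary.

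**Theorem 4.3 (Lower bound).** *Let $W\ge0$, let $d\ge\max\{8,\,2+8\log(1+W)\}$ be an integer, and let $N\ge d+W$ and $n\ge1$. There is a problem with $|\mathcal F|\le N$, all $\dim\mathcal U_x\le d$, and $W(f)\le W$ for all $f\in\mathcal F$, on which every adaptive procedure that outputs a table $\hat m$ from $n$ labels satisfies*
$$\max_{f\in\mathcal F}\mathbb E_fD(\hat m,f)\ge c\,\min\Big\{1,\ \frac{(d+W)\log N}{n\log^2(d+W)}\Big\}.$$

Uniform accuracy lets one dataset serve objectives chosen after it is collected.

**Corollary 4.4.** *Condition on the output of LADLE, and let $\eta=D(\hat r,r^\star)$.*

*(a) Replacing the annotators by the model $\hat r$ changes the output law of any adaptive procedure that requests $k$ labels by at most $\sqrt{k\eta}$ in total variation.*

*(b) Suppose $W(r^\star)=0$ and $|f_{x,z}|\le R$ for all $f\in\mathcal F$, where $R\ge1$. Then $\mathrm{Gap}_{r^\star}(\pi_{\hat r})\le CR^2\eta/\beta$ simultaneously for all $\beta$ and all $\pi_{\rm ref}$.*

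## 5 The Two-Stage LADLE Algorithm

We now fix the objective and seek the exact optimum. Let $r_\theta(x,y)=\langle\theta,\phi(x,y)\rangle$, and assume that the differences $\phi_{x,z}=\phi(x,a)-\phi(x,b)$ span $\mathbb R^d$. Define the norm $|\theta|=\max_{x,z}|\langle\theta,\phi_{x,z}\rangle|$. The class is $\Theta=\{|\theta|\le R\}$ with $R\ge1$, and the prior is uniform. Write $\pi_\theta$ and $\mathrm{Gap}_\theta$ for the quantities attached to $r_\theta$, and put
$$I_\theta(\mu)=\mathbb E_{x\sim\rho,\,z\sim\mu}\big[\sigma'(\langle\theta,\phi_{x,z}\rangle)\,\phi_{x,z}\phi_{x,z}^\top\big],\qquad \Sigma_\theta=\mathbb E_x\,\mathrm{Cov}_{y\sim\pi_\theta}\,\phi(x,y).$$
Two optimal design values describe an instance:
$$V(\theta)=\inf_\mu\operatorname{tr}\big(\Sigma_\theta I_\theta(\mu)^{-1}\big),\qquad G(\theta)=\inf_\mu\max_{x,z}\phi_{x,z}^\top I_\theta(\mu)^{-1}\phi_{x,z}.$$
Singular designs are given the value $+\infty$. Thus $G(\theta)$ is the number of labels at which a designer who knows $\theta$ brings the Cramér–Rao variance of every reward difference down to one.

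**Algorithm 1.** *Input:* a budget $n$ and $\gamma\in(0,1/4]$. Set $\xi=\gamma\min\{1,\beta\}$.

1. Run LADLE for $n_1=\lceil\gamma n\rceil$ rounds and call the result $\hat\theta$.
2. Choose $\mu$ such that $\hat I=I_{\hat\theta}(\mu)$ satisfies $\operatorname{tr}(\Sigma_{\hat\theta}\hat I^{-1})\le e^\gamma V(\hat\theta)$. Collect the remaining $n_2=n-n_1$ labels from $\mu$.
3. With $\phi_t=\phi_{x_t,z_t}$, take one Newton step on these labels:
$$\tilde\theta=\hat\theta+\hat I^{-1}\frac1{n_2}\sum_t\big(o_t-\sigma(\langle\hat\theta,\phi_t\rangle)\big)\phi_t.$$
4. Project $\tilde\theta$ onto $\{\theta:|\theta-\hat\theta|\le\xi\}$ in the $\Sigma_{\hat\theta}$-norm to obtain $\bar\theta$. Output $\hat\pi=\pi_{\bar\theta}$.

**Theorem 5.1 (Exact optimality).** *Let $|\theta^\star|\le R-1$ and $\mathcal N=\{\theta:|\theta-\theta^\star|\le\xi\}$. Let $W=\sup_{\theta\in\mathcal N}W(r_\theta)$ and $B=d(d+W)\log(2Rn)$. Suppose that*
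$$n\ge C\,\gamma^{-3}\,G(\theta^\star)\,B\,(B+\beta^{-2}).\tag{3}$$
*Then Algorithm 1, which does not know $\mathcal N$, satisfies*
$$\sup_{\theta\in\mathcal N}\mathbb E_\theta\,\mathrm{Gap}_\theta(\hat\pi)\le(1+C\gamma)\frac{V(\theta^\star)}{2\beta n}+\frac1{n^3}.$$
*Every adaptive procedure with $n$ labels, even one that knows $\mathcal N$ and may output any policy, satisfies*
$$\sup_{\theta\in\mathcal N}\mathbb E_\theta\,\mathrm{Gap}_\theta(\hat\pi)\ge(1-3\gamma)\frac{V(\theta^\star)}{2\beta n}.$$

**Cost analysis.** The burn-in (3) is a polynomial multiple of $G(\theta^\star)$. It is exponential in the reward range only if even the best design needs exponentially many labels to estimate some reward difference. We always have $V\le G/2$, because $\Sigma_\theta=\frac12\mathbb E\,\phi_{x,z}\phi_{x,z}^\top$ when $z$ consists of two independent draws from $\pi_\theta$. For a single prompt with zero void, $G(\theta^\star)\le CdR^2$ (Appendix B.2.3).

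## 6 Comparison with Existing Samplers

The Cramér–Rao constant of a design $\mu$ is $V(\theta,\mu)=\operatorname{tr}(\Sigma_\theta I_\theta(\mu)^{-1})$. On-policy sampling draws both responses from $\pi_\theta$. T-PILAF, the exact form of PILAF, mixes this with a pair drawn from $\pi_\theta^+$ and $\pi_\theta^-$, where $\pi_\theta^\pm\propto\pi_\theta e^{\pm r_\theta}$.

**Proposition 6.1.** *For every $\ell\ge2$ there is a single-prompt problem with $d=\ell+1$, $R=2\ell+1$ and $\beta=1$, and parameters $\theta^1,\dots,\theta^k$ with $|\theta^i|\le R-1$, such that:*

*(a) $G(\theta^i)\le24d^2$ and $V(\theta^i)\le12d^2$ for every $i$;*

*(b) on-policy sampling and T-PILAF, even when built from the true $\theta^i$, have $V(\theta^i,\mu)\ge e^\ell/10$;*

*(c) every design fixed in advance has $V(\theta^i,\mu)\ge e^{\ell/8}/10$ for some $i$.*

On these instances Algorithm 1 has expected gap $O(d^2/n)$ after polynomially many labels.

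## 7 Conclusion

Adaptive comparisons can learn every preference probability at a parametric rate. The price of saturation is set by the empty part of the reward scale. For log-linear policies, this makes the exactly optimal design attainable without prior knowledge of the reward.

These results count labels under a correctly specified Bradley–Terry model. LADLE as stated enumerates the candidate responses and computes posterior forecasts, and its universal constants are large. We have not shown that the polynomial in (3) is the best possible. An efficient implementation over a full autoregressive response space remains open.

## References

- Bhaskara, Mahabadi, Vakilian (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
- Chaudhuri, Kakade, Netrapalli, Sanghavi (2015). Convergence rates of active learning for maximum likelihood estimation. *NeurIPS*.
- F. Chen, Mei, Bai (2022). Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745.
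- M. Chen, Y. Chen, Sun, Zhang (2025). Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666.
- Chernoff (1953). Locally optimal designs for estimating parameters. *Ann. Math. Statist.*
- Chierichetti, Giacchini, Kumar, Lattanzi, Panconesi, Tani, Tomkins (2026). Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.
- Dasgupta, Drineas, Harb, Kumar, Mahoney (2009). Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.*
- Dong, Ma, Van Roy (2019). On the performance of Thompson sampling on logistic bandits. *COLT*.
- Falahatgar, Jain, Orlitsky, Pichapati, Ravindrakumar (2018). The limits of maxing, ranking, and preference learning. *ICML*.
- Feng, Kwiatkowski, Zheng, Kempe, Duan (2025). PILAF: Optimal human preference sampling for reward modeling. arXiv:2502.04270.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
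- Gao, Schulman, Hilton (2023). Scaling laws for reward model overoptimization. *ICML*.
- Gill, Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Han, Goyal, Ma (2026). Which pairs to compare for LLM post-training? arXiv:2606.19607.
- Hazan, Karnin (2016). Volumetric spanners: an efficient exploration basis for learning. *JMLR*.
- Hegedüs (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- Jun, Jain, Mason, Nassif (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Kim, Yun, Lee, Jun (2026). Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
- Mason, Jun, Jain (2022). An experimental design approach for regret minimization in logistic bandits. arXiv:2202.02407.
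- Ouyang et al. (2022). Training language models to follow instructions with human feedback. *NeurIPS*.
- Rafailov et al. (2023). Direct preference optimization. *NeurIPS*.
- Xie et al. (2024). Exploratory preference optimization. arXiv:2405.21046.
- C. Zhang, Li, Di, W. Zhang, Gu (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.
- Zhao, Jun (2026). Towards optimality in active preference learning. arXiv:2602.01581.

## A Additional Literature Review

**Learning All Choice Probabilities.** Falahatgar et al. (2018) estimate all pairwise probabilities, and Chierichetti et al. (2026) estimate a multinomial logit model on all slates. Both treat a single unstructured item set, at a cost at least linear in its size. Attaching items to centers and linking consecutive centers, as we do, appears in the latter work.

**Certificates and Online Estimation.** A small set of queries that confirms or refutes an arbitrary hypothesis is the idea behind the extended teaching dimension (Hegedüs, 1995). Passing from a one-step inequality to a learning guarantee through online Hellinger estimation follows Foster et al. (2021) and Chen et al. (2022).

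**Geometric Tools.** Inequality (1) is the volumetric spanner property (Hazan and Karnin, 2016; Bhaskara et al., 2023). Inequality (2) is the standard $\ell_1$ sensitivity bound (Dasgupta et al., 2009). Our hard instances hide an informative comparison among nearly orthogonal vectors, as in Dong et al. (2019) and Jun et al. (2021).

## B Proof of Main Results

### B.1 Design Considerations: Proof of Theorem 4.1

#### B.1.1 Building Blocks

The next two lemmas are proved in Appendix C.

**Lemma B.1.** *For all real $s,t,v$:*

1. $\omega(s,t)/5\le H(s,t)\le\omega(s,t)/2$.
2. $e^{-(|s|+1)/2}\min\{1,|s-t|\}\le\omega(s,t)\le\min\{4,|s-t|\}$.
3. $\omega(s+v,t+v)\le e^{|v|/2}\omega(s,t)$. *If $s,t,v\ge0$, then $\omega(s+v,t+v)=e^{-v/2}\omega(s,t)$.*
4. *If $s\ge1$ and $\omega(s,t)<1/4$, then $t>0$.*

**Lemma B.2.** *If $s$ and $t$ are tame, then $\omega(s+t,s'+t')\le16\{\omega(s,s')+\omega(t,t')\}$ for all $s',t'$.*

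#### B.1.2 Derivation of Theorem 4.1

Write
$$\varepsilon_z=\omega(m_z,f_z),\qquad \mathcal E=\mathbb E_\mu\varepsilon_z^2,\qquad \eta^2=\big(d+\min\{W_x(f),K\}\big)\mathcal E.$$
Note that $\varepsilon_{ab}=\varepsilon_{ba}$ and $\varepsilon_{aa}=0$. By Lemma B.1(1), it suffices to show $\max_z\varepsilon_z\le C\eta$. Since $\varepsilon_z\le4$, we may assume that $\eta$ is below a small universal constant.

**Triples.** Let $\tau$ be the maximum of $\omega(m_{ac},m_{ab}+m_{bc})$ over tame triples. Since $f_{ac}=f_{ab}+f_{bc}$, Lemma B.2 gives $\tau\le\varepsilon_{ac}+16(\varepsilon_{ab}+\varepsilon_{bc})$ for the maximizing triple. Each of its pairs has mass at least $1/12$, so $\tau\le C\eta$. The same lemma gives, for every tame triple,
$$\varepsilon_{ac}\le\tau+16(\varepsilon_{ab}+\varepsilon_{bc}).\tag{4}$$

**Near pairs.** We have $\sum_{z\in S}\varepsilon_z^2\le4|S|\mathcal E\le16\eta^2$. Near pairs have $|m_z|\le11$, so for small $\eta$ Lemma B.1(2) gives $|f_z-m_z|\le e^6\varepsilon_z$ on $S$. By (1),
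$$\varepsilon_z\le|f_z-m_z|\le4e^6\eta\le\tfrac12\qquad\text{for every near pair.}\tag{5}$$

**Wide links.** We claim that the number $k$ of wide links satisfies
$$k\le W_x(f).\tag{6}$$
Clearly also $k\le K$. Each wide link has mass at least $1/(4k)$, so $\varepsilon_z^2\le4k\mathcal E\le4\eta^2$. Together with (5), the largest error $\bar\varepsilon$ on any link is at most $C\eta$.

**Anchor pairs.** Abbreviate $c_j$ to $j$ in subscripts. For small $\eta$ we have $3(\tau+\bar\varepsilon)<1/4$. We show by induction on $j>i$ that
$$m_{ji}>1\qquad\text{and}\qquad\varepsilon_{ji}\le3(\tau+\bar\varepsilon).$$
This holds for $j=i+1$. Assume it for $j$. The triple $(c_{j+1},c_j,c_i)$ is tame, so Lemma B.1(4) gives $m_{j+1,i}>0$. Both responses are anchors, hence $m_{j+1,i}>1$. Lemma B.1(4) also gives $f_{j+1,j}>0$ and $f_{ji}>0$. By Lemma B.1(3),
$$\begin{aligned}\varepsilon_{j+1,i}&\le\tau+\omega(m_{j+1,j}+m_{ji},\ m_{j+1,j}+f_{ji})+\omega(m_{j+1,j}+f_{ji},\ f_{j+1,j}+f_{ji})\\&\le\tau+e^{-1/2}\varepsilon_{ji}+\bar\varepsilon\ \le\ 3(\tau+\bar\varepsilon).\end{aligned}$$

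**All pairs.** For any $a,b$, the triples $(a,c(a),c(b))$ and $(a,c(b),b)$ are tame. Applying (4) to each in turn gives $\varepsilon_{ab}\le C\eta$. It remains to prove (6).

#### B.1.3 Proof of Claim (6)

Assume $k\ge1$. Call a wide link *good* if $f_z\ge10$ and *bad* otherwise. A bad link has $\varepsilon_z\ge e^{-6}$. Hence the bad links have mass at most $4e^{12}\mathcal E\le1/(10d)$, both under the uniform distribution on wide links and under $\lambda$. Put $T=\sum_{z\text{ wide}}|f_z|$. Using (2),
$$\#\{\text{bad links}\}\le k/10,\qquad\sum_{z\text{ bad}}|f_z|\le T/10,\qquad T\ge9k.\tag{7}$$

Let $h_i=f(c_i)$. Call link $i$ *descending* if $h_{i+1}<h_i$. By (5), every descending link is wide and bad, and every response has reward within $3/2$ of some $h_i$. For $u\in\mathbb R$, define
$$\begin{aligned}\mathrm{up}(u)&=\#\{\text{good links }i:\ h_i+\tfrac52<u<h_{i+1}-\tfrac52\},\\ \mathrm{down}(u)&=\#\{\text{descending links }i:\ h_{i+1}-\tfrac52\le u\le h_i+\tfrac52\}.\end{aligned}$$
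Between two links counted by $\mathrm{up}(u)$, the sequence $(h_i)$ descends through $u$. Therefore $\mathrm{up}(u)\le1+\mathrm{down}(u)$.

Suppose that $\mathrm{down}(u)=0$ and that link $i$ is counted by $\mathrm{up}(u)$. No step goes from above $u+5/2$ to at most $u+5/2$, so $h_j>u+5/2$ for all $j>i$. No step goes from at least $u-5/2$ to below $u-5/2$, so $h_j<u-5/2$ for all $j\le i$. Thus $u$ lies between two rewards and is more than $1$ away from all rewards, so it belongs to the void.

It follows that $\mathrm{up}(u)-2\,\mathrm{down}(u)$ is at most the indicator of the void, for every $u$. We integrate, using (7) and the bound $f_z-5\ge f_z/2$ on good links:
$$W_x(f)\ge\sum_{z\text{ good}}(f_z-5)-2\sum_{z\text{ bad}}(|f_z|+5)\ge\frac{9T}{20}-\frac T5-k\ge k.\qquad\blacksquare$$

### B.2 Statistical Considerations

#### B.2.1 Proof of Theorem 4.2

Let $\hat p_t$ and $p_t^\star$ be the probabilities that $m^t$ and $r^\star$ assign to the observed label $o_t$. Let $h_t$ be the expectation of $H^2(m^t_{x_t,z_t},r^\star_{x_t,z_t})$ given the first $t-1$ rounds. The conditional mean of $\sqrt{\hat p_t/p_t^\star}$ is $1-h_t/2\le e^{-h_t/2}$. So $\prod_te^{h_t/2}\sqrt{\hat p_t/p_t^\star}$ has mean at most one. By Markov's inequality, with probability at least $1-\delta$,
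$$\sum_th_t\le\sum_t\log\frac{p_t^\star}{\hat p_t}+2\log\frac1\delta\le\Lambda_n+2\log\frac1\delta .$$
The last step holds because $\prod_t\hat p_t$ is the prior average of the likelihood and $\log\sigma$ is $1$-Lipschitz.

Theorem 4.1, averaged over prompts, gives $D(m^t,r^\star)\le C(d+\min\{W(r^\star),K\})\,h_t$. Finally, by the definition of $\hat r$,
$$nD(\hat r,r^\star)\le2\sum_tD(m^t,\hat r)+2\sum_tD(m^t,r^\star)\le4\sum_tD(m^t,r^\star).\qquad\blacksquare$$

#### B.2.2 Proof of Theorem 4.3

Greedy selection and Hoeffding's inequality give, for each $\ell$, at least $e^{\ell/8}$ vectors
$$w_i\in\{\pm1\}^\ell\quad\text{with}\quad\langle w_i,w_j\rangle\le\ell/2\text{ for }i\ne j.\tag{8}$$

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. We first construct rewards $f^1,\dots,f^k$ at one prompt, and null label probabilities $p_z$, such that
$$\sum_i\mathrm{kl}\big(p_z\,\|\,\sigma(f^i_z)\big)\le2\ \text{ for all }z,\qquad\max_zH(f^i_z,f^j_z)\ge H(0,1)\ \text{ for }i\ne j.\tag{9}$$

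**First construction.** Take $k=d$, responses $0,\dots,k$, rewards $f^i(y)=\mathbf 1\{y=i\}$, and $p_z=1/2$. The dimension is $d$ and the void is zero. Each sum in (9) has at most two nonzero terms, each at most $1/8$. The pair $(i,0)$ separates $f^i$ from $f^j$.

**Second construction.** Use this instead if $W\ge3$ and $k=\lfloor W/(5\log W)\rfloor$ exceeds $d$. Put $L=\log k$ and $\ell=\lceil8L\rceil$. On responses $a_j,b_j$ for $j\le k$, set
$$f^i(a_j)=5Lj,\qquad f^i(b_j)=5Lj-2L\big(1-\langle w_i,w_j\rangle/\ell\big).$$
These rewards are affine in $w_i$, so their span has dimension at most $\ell+1\le d$. The void is at most $5Lk\le W$.

Let the null labels follow the order $b_1<a_1<b_2<\cdots<a_k$ deterministically, with $p_{yy}=1/2$. Under $f^i$, every pair of distinct responses respects this order with margin at least $L$, except for the tie $\{a_i,b_i\}$. Each sum in (9) is therefore at most $\log2+ke^{-L}\le2$. The pair $(a_i,b_i)$ separates $f^i$ from $f^j$.

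In either case, $8\le k\le N$ and $k\ge c(d+W)/\log(d+W)$.

**Many prompts.** Take $M=\lfloor\log N/\log k\rfloor$ copies of this prompt, each of mass $s/M$, where $s=\min\{1,kM/(16n)\}$. Give any remaining mass to a prompt with one response. Each copy receives an independent uniform index in $\{1,\dots,k\}$, so the class has $k^M\le N$ members.

Fix one copy and the indices of the others. Let $P_i$ be the law of the experiment when this copy has index $i$, and let $P_0$ be the law when it uses the null labels. The chain rule and (9) give
$$\frac1k\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{2ns}{kM}\le\frac18.$$
At this copy, the events $E_i=\{\max_zH(\hat m_z,f^i_z)<H(0,1)/2\}$ are disjoint. Pinsker's inequality gives $\frac1k\sum_iP_i(E_i)\le1/k+1/4\le1/2$. Summing over copies, the Bayes risk is at least $sH^2(0,1)/8$, which is the stated bound. $\blacksquare$

#### B.2.3 Proof of Corollary 4.4

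(a) Given any history, the Hellinger affinity between the two laws of the next round is at least $1-\eta/2$. The affinity of the full transcripts is thus at least $(1-\eta/2)^k\ge1-k\eta/2$. Their squared Hellinger distance is at most $k\eta$, and Hellinger distance bounds total variation.

(b) Fix a prompt and put $\eta_x=\max_zH^2(\hat r_{x,z},r^\star_{x,z})$. Consecutive true rewards differ by at most $2$. Hence any two responses are joined by a chain of at most $R/2+1$ pairs with $|r^\star_{x,z}|\le4$.

If $\eta_x\le c$, Lemma B.1 bounds the logit error on each such pair by $C\sqrt{\eta_x}$. So $\hat r-r^\star$ has oscillation at most $CR\sqrt{\eta_x}$ at this prompt. If $\eta_x>c$, the same bound holds because the oscillation is at most $2R$.

Along the segment from $\hat r$ to $r^\star$, the gap of $\pi_{\hat r}$ at this prompt starts with value and derivative zero. Its second derivative is $1/\beta$ times a variance of $\hat r-r^\star$, hence at most $CR^2\eta_x/\beta$. Integrating and averaging over $x$ proves (b). $\blacksquare$

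The same chains give the bound on $G$ stated in Section 5. For one prompt with zero void, the pairs with $|r_z^\star|\le4$ span $\mathbb R^d$. The theorem of Kiefer and Wolfowitz (1960) supplies a design on these pairs with $\phi_z^\top I_{\theta^\star}(\mu)^{-1}\phi_z\le d/\sigma'(4)$ for each of them. The triangle inequality along a chain then gives $G(\theta^\star)\le CdR^2$.

### B.3 Proof of Theorem 5.1

#### B.3.1 Building Blocks

Write $\|v\|_A^2=v^\top Av$. If $|\theta-\theta'|\le\xi$, then for every design
$$e^{-\gamma}I_{\theta'}(\mu)\preceq I_\theta(\mu)\preceq e^\gamma I_{\theta'}(\mu),\qquad e^{-\gamma}\Sigma_{\theta'}\preceq\Sigma_\theta\preceq e^\gamma\Sigma_{\theta'}.\tag{10}$$
The first pair of bounds follows from $|(\log\sigma')'|\le1$. The second follows from $e^{-\gamma}\le\pi_\theta/\pi_{\theta'}\le e^\gamma$ and $\operatorname{Var}X=\min_v\mathbb E(X-v)^2$. Consequently $G$ changes by a factor of at most $e^\gamma$ between $\theta$ and $\theta'$, and $V$ by at most $e^{2\gamma}$.

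For a fixed policy $\pi$, the map $\theta\mapsto\mathrm{Gap}_\theta(\pi)$ is nonnegative. It equals $\beta\,\mathbb E_x\log\sum_y\pi_{\rm ref}\,e^{r_\theta/\beta}$ plus an affine function, so
$$\nabla_\theta^2\,\mathrm{Gap}_\theta(\pi)=\Sigma_\theta/\beta.\tag{11}$$

#### B.3.2 Upper Bound

Let $\theta\in\mathcal N$ be the true parameter. The set $\theta+(\Theta-\theta)/(2Rn_1)$ lies in $\Theta$ and within $1/n_1$ of $\theta$. Comparing volumes gives $\Lambda_{n_1}\le1+d\log(2Rn)$. By Theorem 4.2 with $\delta=(2Rn)^{-3}$,
$$D(r_{\hat\theta},r_\theta)\le\eta:=CB/(\gamma n)$$
with probability at least $1-\delta$. The complementary event contributes at most $n^{-3}$, since $\mathrm{Gap}_\theta(\pi_{\bar\theta})\le|\bar\theta-\theta|\le3R$. We condition on a successful first stage.

**The pilot.** Put $u=\hat\theta-\theta$ and $t=1/\max\{1,|u|\}$. Lemma B.1 gives $H^2(s,s+v)\ge\sigma'(s)v^2/70$ for $|v|\le1$. Also $H(s,s+v)\ge H(s,s+tv)$ for every $v$. Hence every design $\nu$ satisfies $t^2\|u\|^2_{I_\theta(\nu)}\le70\eta$.

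By Cauchy–Schwarz and optimization over $\nu$, we get $\min\{1,|u|^2\}\le70G(\theta)\eta$. By (3), this is at most $\xi^2$. Thus $t=1$, and
$$|u|^2\le70G(\theta)\eta\le\xi^2,\qquad\|u\|^2_{\hat I}\le70e^\gamma\eta.\tag{12}$$

**Bias.** For a second-stage pair with feature difference $\phi$, put $\hat s=\langle\hat\theta,\phi\rangle$. Taylor's theorem and $|\sigma''|\le\sigma'$ give
$$\sigma(\langle\theta,\phi\rangle)-\sigma(\hat s)=-\sigma'(\hat s)\langle u,\phi\rangle+\varrho,\qquad|\varrho|\le\sigma'(\hat s)\langle u,\phi\rangle^2.$$
So the bias is $b=\mathbb E\tilde\theta-\theta=\hat I^{-1}\mathbb E[\varrho\phi]$. Apply Cauchy–Schwarz to $\|b\|_{\hat I}^2=\mathbb E[\varrho\langle b,\phi\rangle]$, and then use (12) and (3):
$$\|b\|_{\hat I}^2\le\mathbb E\frac{\varrho^2}{\sigma'(\hat s)}\le|u|^2\|u\|_{\hat I}^2\le CG(\theta)\eta^2\le\frac\gamma n.$$

**Variance.** Label probabilities under $\theta$ are at most $e^\gamma$ times those under $\hat\theta$. Therefore $\mathbb E[(o-\sigma(\hat s))^2\mid\phi]\le e^\gamma\sigma'(\hat s)$, and $\operatorname{Cov}(\tilde\theta)\preceq e^\gamma\hat I^{-1}/n_2$.

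Since $G\ge d$, condition (3) implies $\gamma n\ge1$, so $n_2\ge(1-2\gamma)n$. Combining bias and variance, and using (10),
$$\mathbb E\|\tilde\theta-\theta\|^2_{\Sigma_{\hat\theta}}\le\operatorname{tr}(\Sigma_{\hat\theta}\hat I^{-1})\Big(\frac{e^\gamma}{n_2}+\frac\gamma n\Big)\le(1+C\gamma)\frac{V(\theta^\star)}n.$$

**The gap.** The convex set in Step 4 contains $\theta$, so projecting onto it does not increase this error. The map $\theta'\mapsto\mathrm{Gap}_{\theta'}(\pi_{\bar\theta})$ and its gradient vanish at $\bar\theta$. By (10) and (11),
$$\mathrm{Gap}_\theta(\pi_{\bar\theta})\le\frac{e^\gamma}{2\beta}\|\bar\theta-\theta\|^2_{\Sigma_{\hat\theta}}.$$
Taking expectations proves the upper bound.

#### B.3.3 Lower Bound

Given any output $\hat\pi$, let $\check\theta$ minimize $\mathrm{Gap}_\theta(\hat\pi)$ over the convex set $\mathcal N$. First-order optimality, (10) and (11) give
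$$\mathrm{Gap}_\theta(\hat\pi)\ge\frac{e^{-\gamma}}{2\beta}\|\check\theta-\theta\|^2_{\Sigma_{\theta^\star}}\qquad\text{for all }\theta\in\mathcal N.\tag{13}$$

Choose $\mu_0$ such that $I_0=I_{\theta^\star}(\mu_0)$ satisfies $\max_{x,z}\|\phi_{x,z}\|^2_{I_0^{-1}}\le2G(\theta^\star)$. Draw $\theta=\theta^\star+aI_0^{-1/2}\zeta$, where $a^2=\xi^2/(2dG(\theta^\star))$ and the coordinates of $\zeta$ are independent with density $\cos^2(\pi v/2)$ on $[-1,1]$. Then $\theta\in\mathcal N$. This prior has Fisher information $n_0I_0$ with $n_0=\pi^2/a^2$, and (3) gives $n_0\le\gamma n$.

The sampling rule does not depend on $\theta$, and the score increments are martingale differences. So the transcript has Fisher information $\sum_t\mathbb E_\theta[\sigma'(\langle\theta,\phi_t\rangle)\phi_t\phi_t^\top]$.

Average the law of $(x_t,z_t)$ over $t$ and the prior. Its prompt marginal is $\rho$, so it defines a design $\bar\mu$. The prior-averaged information is at most $e^\gamma nI_{\theta^\star}(\bar\mu)$. Adding $n_0I_0$ gives at most $e^\gamma(n+n_0)I_{\theta^\star}(\mu')$, where $\mu'$ is a mixture of $\bar\mu$ and $\mu_0$. Theorem D.1 now yields
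$$\mathbb E\|\check\theta-\theta\|^2_{\Sigma_{\theta^\star}}\ge\frac{e^{-\gamma}V(\theta^\star)}{(1+\gamma)n}.$$
Together with (13) and $e^{-2\gamma}/(1+\gamma)\ge1-3\gamma$, this proves the lower bound. $\blacksquare$

### B.4 Proof of Proposition 6.1

Let $\mathbf e_0,\dots,\mathbf e_\ell$ be the standard basis. Place $k\ge e^{\ell/8}$ vectors from (8) in the last $\ell$ coordinates. The responses, identified with their features, are $0,\mathbf e_0,\dots,\mathbf e_\ell,w_1,\dots,w_k$.

Let $\theta^i=\ell\mathbf e_0+w_i$. All rewards lie in $[-\ell,\ell]$. Both $\mathbf e_0$ and $w_i$ have reward $\ell$, and every other response has reward at most $\ell/2$. The reference policy has unnormalized weight $1$ on $0$, weight $e^{-\ell}$ on $\mathbf e_0$, and total weight $e^{-3\ell}$ spread evenly over the rest.

(a) Sample uniformly from the $d$ pairs $(\mathbf e_1,0),\dots,(\mathbf e_\ell,0),(\mathbf e_0,w_i)$. Each has $\sigma'\ge1/6$. Their feature differences form a basis in which every $\phi_z$ has coordinates in $[-2,2]$. Hence $G(\theta^i)\le6d\cdot4d$, and $V\le G/2$.

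For (b) and (c), note that $\pi_{\theta^i}(\mathbf e_0)$ lies between $1/(2+e^{-2\ell})$ and $1/2$. Therefore
$$V(\theta^i,\mu)\ge\frac{\mathbf e_0^\top\Sigma_{\theta^i}\mathbf e_0}{\mathbf e_0^\top I_{\theta^i}(\mu)\mathbf e_0}\ge\frac1{5\,\mathbf e_0^\top I_{\theta^i}(\mu)\mathbf e_0}.$$
Only pairs containing $\mathbf e_0$ exactly once contribute to $\mathbf e_0^\top I_{\theta^i}(\mu)\mathbf e_0$.

(b) Each of $\pi_{\theta^i}$ and $\pi^\pm_{\theta^i}$ has mass at most $e^{-2\ell}$ outside $\{0,\mathbf e_0\}$. So $\mathbf e_0^\top I_{\theta^i}(\mu)\mathbf e_0\le e^{-\ell}+2e^{-2\ell}\le2e^{-\ell}$.

(c) For some $i$, the unordered pair $\{\mathbf e_0,w_i\}$ has mass at most $1/k$. For this $i$, $\mathbf e_0^\top I_{\theta^i}(\mu)\mathbf e_0\le1/k+e^{-\ell/2}\le2e^{-\ell/8}$. $\blacksquare$

## C Proof of Auxiliary Results

### C.1 Proof of Lemma 3.1

**Inequality (1).** Using a basis of $\mathcal U$, write $f_z-m_z=\langle v_z,\alpha\rangle$, where $v_z\in\mathbb R^{d+1}$ does not depend on $f$. Work in the span of the $v_z$ over near pairs, and let $j\le d+1$ be its dimension. If $j=0$, any single pair suffices. If there are at most $2j$ near pairs, take them all.

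Otherwise, choose $S$ of size $2j$ to maximize $\det\sum_{s\in S}v_sv_s^\top$. For a near pair $z\notin S$, let $A=\sum_{s\in S\cup\{z\}}v_sv_s^\top$. The $2j+1$ numbers $v_s^\top A^{-1}v_s$ sum to $j$, and deleting $s$ multiplies $\det A$ by $1-v_s^\top A^{-1}v_s$. By maximality, $v_z^\top A^{-1}v_z$ is the smallest of them, so it is at most $1/2$. Cauchy–Schwarz gives
$$\langle v_z,\alpha\rangle^2\le\tfrac12\Big(\langle v_z,\alpha\rangle^2+\sum_{s\in S}\langle v_s,\alpha\rangle^2\Big),$$
which rearranges to (1).

**Inequality (2).** Restrict $\mathcal U$ to the wide links, and let $j\le d$ be the dimension of the resulting space. If $j=0$, any $\lambda$ works. Otherwise choose vectors $g_1,\dots,g_j$ in this space, of unit $\ell_1$-norm, with maximal absolute determinant. By Cramer's rule, every $f=\sum_i\alpha_ig_i$ has $|\alpha_i|\le\|f\|_1$. Then $\lambda(z)=\frac1j\sum_i|g_i(z)|$ is a distribution that satisfies (2). $\blacksquare$

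### C.2 Proof of Lemma B.1

Let $\psi(s)=\arctan e^{s/2}$, so that $(\sqrt{\sigma(s)},\sqrt{\sigma(-s)})=(\sin\psi(s),\cos\psi(s))$. Then $H(s,t)$ is the chord of an arc of length $|\psi(s)-\psi(t)|\le\pi/2$. It lies between $2\sqrt2/\pi$ times that length and the length itself. Moreover, $\psi'(s)=1/(4\cosh(s/2))$ lies between $e^{-|s|/2}/4$ and $e^{-|s|/2}/2$. This proves part 1.

Parts 2 and 3 follow by bounding or shifting the integrand of $\omega$. For part 4, if $t\le0$ then $\omega(s,t)\ge\omega(0,1)>1/4$. $\blacksquare$

### C.3 Proof of Lemma B.2

Since $\omega\le4$, we may assume $\omega(s,s')+\omega(t,t')<1/4$. The triangle inequality gives
$$\omega(s+t,s'+t')\le\omega(s+t,s+t')+\omega(s+t',s'+t').$$
If $|s|\le1$, Lemma B.1(3) bounds the first term by $e^{1/2}\omega(t,t')$. Lemma B.1(2) bounds the second by $|s-s'|\le e\,\omega(s,s')$.

If $s,t>1$, then $s',t'>0$ by Lemma B.1(4). Lemma B.1(3) then bounds the two terms by $\omega(t,t')$ and $\omega(s,s')$.

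The remaining cases follow by exchanging $s$ and $t$ or by changing all signs. $\blacksquare$

## D Supporting Theorem: The van Trees Inequality

**Theorem D.1 (matrix form; see Gill and Levit, 1995).** *Let $\theta\in\mathbb R^d$ have a continuously differentiable, compactly supported density with finite Fisher information matrix $\mathcal J$. Let the data take finitely many values, with positive probabilities that are smooth in $\theta$, and with Fisher information $\mathcal I(\theta)$. Then every bounded, possibly randomized, estimator $\check\theta$ satisfies*
$$\mathbb E\big[(\check\theta-\theta)(\check\theta-\theta)^\top\big]\succeq\big(\mathbb E\,\mathcal I(\theta)+\mathcal J\big)^{-1}.$$
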